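# Low-Dimensional Adaptation of Rectified Flow under Minibatch Optimal Transport: A Square-Root Law in the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectified flow (RF) is often trained on noise–data pairs matched by optimal transport (OT) within minibatches, in order to make its ODE easier to discretize. The known guarantees that RF adapts to the intrinsic dimension $k$ of the data require independent pairs. We ask what the matching does to these guarantees. For batch size $B$ and any bounded target, we show that the Euler sampler reaches total variation error $\varepsilon$ in $\tilde O(Bk/\varepsilon)$ steps. A Runge–Kutta sampler of order $q$ needs only $\tilde O((k\sqrt B)^{1+1/q}\varepsilon^{-1/q})$ steps. We also show that a polynomial cost in $B$ is unavoidable. For a target supported on four segments in the plane, $O(\log^3B)$ Euler steps suffice with independent pairs, while minibatch OT requires $\Omega(\sqrt B/\log B)$ steps under every time schedule. On U-shaped schedules, the same lower bound holds for all explicit Runge–Kutta methods with nonnegative weights. The optimal exponent of the batch size in this class is therefore $1/2$.

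## 1 Introduction

Rectified flow (Liu et al., 2023; Lipman et al., 2023) transports Gaussian noise to data along an ODE learned from linear interpolations. Roy, Rinaldo and Sarkar (2026) proved that its Euler sampler, on a U-shaped time schedule, needs $\tilde O(k/\varepsilon)$ steps for data of intrinsic dimension $k$. They build on the DDIM analysis of Liang et al. (2025). Their proof uses the independence of noise and data, which identifies RF with stochastic localization (SL).

RF also allows dependent couplings. A popular choice is minibatch OT (Pooladian et al., 2023; Tong et al., 2024), now used with very large batches (Zhang et al., 2025). Batch size one gives the independent coupling. The exact OT coupling gives a straight flow, which one Euler step integrates without error. One might therefore expect every batch size to be at least as good as $B=1$. *Does low-dimensional adaptation survive minibatch OT, and at what cost?*

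To our knowledge, existing results do not answer this question. Hertrich et al. (2025) give conditions under which a dependent coupling defines a flow. For minibatch OT, Boïté et al. (2026) study well-posedness for discrete targets and integration in a two-atom model, and Chen and Levine (2026) study the error of a single Euler step. Guan et al. (2026) derive coupling-sensitive rates for counterfactual generation. The total variation bounds of Zhou et al. (2026) allow non-Gaussian sources but keep independence. The fast samplers of Huang et al. (2025) and Chen et al. (2026) concern the independent Gaussian coupling.

We make three contributions.

1. **Low-dimensional adaptation under minibatch OT.** The matching ignores the mean of the noise batch, so the source retains an independent Gaussian component of variance $1/B$ (Lemma 3.2). Any coupling with such a component, of variance $\gamma^2$, has Euler complexity $\tilde O(k/(\gamma^2\varepsilon))$ (Theorem 4.4). No regularity of the true velocity is assumed.

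2. **Acceleration by higher-order samplers.** Runge–Kutta methods of increasing order bring the exponent of $B$ arbitrarily close to $1/2$ (Theorem 4.5).

3. **A square-root lower bound.** Minibatch OT can raise the required number of steps from $O(\log^3B)$ to $\Omega(\sqrt B/\log B)$, even with $d=2$, $k=1$ and the exact velocity (Theorem 4.6).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathsf{TV}$ for the total variation distance between laws. Constants in $\lesssim$, $c$ and $C$ depend only on the Runge–Kutta method. The notation $\tilde O$ hides logarithmic factors.

## 2 Background and Preliminaries

### 2.1 Rectified flow

Let $(X_0,X_1)$ be a coupling of $\mathcal N(0,I_d)$ with a target $p_1$ of bounded support $\mathcal X$. Put $X_t=(1-t)X_0+tX_1$. The RF velocity is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. Given times $0=t_0<\dots<t_{N-1}=1-\delta$ and an estimate $\widehat v$, the Euler sampler is
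$$\widehat X_{t_{i+1}}=\widehat X_{t_i}+(t_{i+1}-t_i)\,\widehat v_{t_i}(\widehat X_{t_i}),\qquad \widehat X_0\sim\mathcal N(0,I_d).\tag{1}$$
As in Roy et al. (2026), we compare its output with the slightly blurred target $X_{1-\delta}$.

We work in the odds coordinate $a=t/(1-t)$, and set
$$Y_a=\frac{X_t}{1-t}=X_0+aX_1,\qquad m_a(y)=\mathbb E[X_1\mid Y_a=y].$$
The RF ODE becomes $dy/da=m_a(y)$. Write $a_i=t_i/(1-t_i)$, $\Delta_i=a_{i+1}-a_i$ and $A=a_{N-1}$. With the exact velocity, (1) is precisely the map $y\mapsto y+\Delta_im_{a_i}(y)$.

More generally, an explicit Runge–Kutta (RK) step of length $\Delta$ from $(a,y)$ is
$$y_j=y+\Delta\sum_{l<j}\alpha_{jl}\,m_{a+c_l\Delta}(y_l),\qquad \Phi(y)=y+\Delta\sum_j\beta_j\,m_{a+c_j\Delta}(y_j).\tag{2}$$
We assume $c_j=\sum_l\alpha_{jl}\in[0,1]$ and $\sum_j\beta_j=1$. The method has order $q$ if its local error on smooth ODEs is $O(\Delta^{q+1})$.

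The Euler, Heun and classical fourth-order methods have nonnegative weights $\beta_j$. So do the fixed-point iterations of Gauss–Legendre collocation, which attain every order (Hairer et al., 1993, §II.11).

### 2.2 Minibatch optimal transport

Draw $z^1,\dots,z^B\sim\mathcal N(0,I_d)$ and $x^1,\dots,x^B\sim p_1$ independently. Choose a permutation $\sigma$ uniformly among the minimizers of $\sum_i|z^i-x^{\sigma(i)}|^2$. The *minibatch OT coupling* is the law of $(z^I,x^{\sigma(I)})$, where $I$ is a uniform index.

## 3 Minibatch OT, Noise Injection and SL: A Unified View

**Definition 3.1.** A coupling is *$\gamma$-fresh*, for $\gamma\in(0,1]$, if $X_0=M+\gamma G$ with $G\sim\mathcal N(0,I_d)$ independent of $(M,X_1)$.

The independent coupling is $1$-fresh. Any coupling, including one produced by reflow, becomes $\gamma$-fresh when $X_0$ is replaced by $\sqrt{1-\gamma^2}X_0+\gamma G$. Noise injection of this kind is used by Hertrich et al. (2025). Minibatch OT needs no such modification.

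**Lemma 3.2.** *The minibatch OT coupling is $B^{-1/2}$-fresh.*

*Proof.* Let $\bar z$ be the mean of the noise batch. Translating all $z^i$ by the same vector changes the costs of all permutations equally. Hence $\sigma$ depends on the noise only through $(z^i-\bar z)_i$, which is independent of $\bar z\sim\mathcal N(0,I_d/B)$. Take $M=z^I-\bar z$ and $G=\sqrt B\,\bar z$. ∎

The same proof applies when pairs are drawn from an entropic OT plan on the batch.

For a $\gamma$-fresh coupling, put $g=-G/\gamma$ and
$$\Sigma=\operatorname{Cov}(X_1\mid Y_a=y),\qquad \Gamma=\operatorname{Cov}(g\mid Y_a=y).$$
The Jacobian $\nabla m_a=\operatorname{Cov}(X_1,g\mid Y_a=y)$ need not be symmetric, so the SL analysis does not apply directly. Its role is taken by
$$\mathcal Q_a(y)=\tfrac12\operatorname{Tr}\big(\Sigma\Gamma+(\nabla m_a)^2\big).$$

**Proposition 3.3.** *For every $\gamma$-fresh coupling, $\mathcal Q_a\ge0$. The function $\psi(a)=\mathbb E\operatorname{div}m_a(Y_a)$ is absolutely continuous, and*
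$$\psi'(a)=\gamma^{-2}\,\mathbb E\operatorname{Tr}\Sigma-2\,\mathbb E\mathcal Q_a(Y_a).\tag{3}$$

For the independent coupling, $\nabla m_a=a\Sigma$ and $\Gamma=a^2\Sigma$. Then (3) is the trace of Eldan's (2020) covariance identity, which Roy et al. use to obtain linear dependence on $k$. The proof is in Appendix B.

## 4 Main Results

### 4.1 Low-dimensionality and the time schedule

**Assumption 4.1 (Bounded support).** The support $\mathcal X$ lies in the centered ball of radius $R\ge1$, and $\delta\le1/2$.

Let $\mathcal N(\mathcal X,r)$ be the covering number of $\mathcal X$ at radius $r$. Define
$$K=\log\big(2dN\,\mathcal N(\mathcal X,\delta/\sqrt d)\big),\qquad L=1+\log(R/\delta).$$
We say that the target has *intrinsic dimension $k$* if $K=\tilde O(k)$. This covers subsets of $k$-dimensional subspaces, sets of doubling dimension $k$, and sets of $e^k$ points.

**Assumption 4.2 (Step ratios).** For some $h\le1$, we have $\Delta_i\le h\max\{a_i,1/R\}$ for all $i$.

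**Example of a time schedule.** The *geometric schedule* is
$$a_0=0,\qquad a_i=(h/R)(1+h)^{i-1}\quad(1\le i\le N-1).\tag{4}$$
It is uniform in $\operatorname{logit}t$, hence U-shaped in $t$, and it has $N=\tilde O(1/h)$ points.

### 4.2 Velocity approximation error

**Assumption 4.3.** Either $\widehat v=v$, or each update map in (1) is $C^1$ and injective. We set
$$(\varepsilon_i^{\rm v})^2=\mathbb E|(\widehat v_{t_i}-v_{t_i})(X_{t_i})|^2,\qquad(\varepsilon_i^{\rm J})^2=\mathbb E\|\nabla(\widehat v_{t_i}-v_{t_i})(X_{t_i})\|_F^2.$$

Injectivity follows, for example, from the one-sided Jacobian condition of Roy et al. (2026).

### 4.3 Convergence rate of the Euler sampler

**Theorem 4.4.** *Let the coupling be $\gamma$-fresh, and let Assumptions 4.1–4.3 hold. Then the sampler (1) satisfies*
$$\mathsf{TV}(\widehat X_{1-\delta},X_{1-\delta})\lesssim\frac{hKL}{\gamma^2}+h\sum_{i=0}^{N-2}\Big(\frac{\varepsilon_i^{\rm v}}{\gamma}+\sqrt d\,\varepsilon_i^{\rm J}\Big).$$

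**Adaptation to low-dimensionality.** With the exact velocity and the schedule (4), minibatch OT needs $\tilde O(Bk/\varepsilon)$ Euler steps. The ambient dimension and the radius enter only through logarithms. At $B=1$ this recovers the rate of Roy et al.

### 4.4 Convergence rate of Runge–Kutta samplers

**Theorem 4.5.** *Let the coupling be $\gamma$-fresh, and let Assumptions 4.1–4.2 hold. With the exact velocity, an RK sampler (2) of order $q$ satisfies*
$$\mathsf{TV}(\widehat X_{1-\delta},X_{1-\delta})\lesssim L\,h^q\,(K/\gamma)^{q+1}.$$

For minibatch OT, this gives $\tilde O((k\sqrt B)^{1+1/q}\varepsilon^{-1/q})$ steps.

### 4.5 A lower bound for minibatch OT

Put $H=B^{42}$, $D=B^{110}$ and $R=2D$. Let $s\in\{\pm1\}$, $\tau\in\{0,1\}$ and $U\in[0,1]$ be independent and uniform. Consider the target
$$X_1=\big(s(D+\tau),\,HU\big)\in\mathbb R^2.\tag{5}$$

**Theorem 4.6.** *Use the exact velocity of the minibatch OT coupling of (5), with batch size $B$. Let $\delta\in[1/B,1/4]$.*

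*(a) For all large $B$, the Euler sampler has $\mathsf{TV}(\widehat X_{1-\delta},X_{1-\delta})\ge1/8$ under every schedule with $N\le c\sqrt B/\log B$.*

*(b) For every RK method (2) with nonnegative weights, there are $c,h_0>0$ with the following property. For all large $B$, its error is at least $c$ under every geometric schedule with $h\le h_0$ and $N\le c\sqrt B/\log B$.*

**Sharpness of the exponent.** Fix a small accuracy, and consider targets for which $K$ and $L$ are polylogarithmic in $B$. This class includes (5). By Theorem 4.5, for each $\eta>0$ some method with nonnegative weights needs only $O(B^{1/2+\eta})$ steps on the geometric schedule. Part (b) shows that $1/2$ cannot be lowered.

**Minibatch OT can be worse than both of its extremes.** For (5), Theorem 4.4 shows that the independent coupling reaches any fixed accuracy in $O(\log^3B)$ Euler steps. The exact OT coupling needs one step. Injecting a constant fraction of fresh noise after the minibatch matching restores the $O(\log^3B)$ bound.

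**The mechanism.** The matching assigns the sign $s$ by cutting the first noise coordinate at a threshold that fluctuates by about $B^{-1/2}$. Within each half it sorts by $U$ and essentially ignores $\tau$. The bit $\tau$ must therefore be generated from a half-Gaussian source with a sharp edge. The exact flow expands volume as it crosses this edge, and a sampler that steps over the edge misses the expansion.

## 5 Conclusions

Low-dimensional adaptation survives minibatch OT, because the matching leaves the batch mean of the noise untouched. The worst-case cost is polynomial in the batch size. For RK samplers with nonnegative weights on geometric schedules, its optimal exponent is $1/2$.

**Limitations.** For the Euler sampler itself, a gap between $\sqrt B$ and $B$ remains. We do not claim that the joint dependence on $B$ and $k$ is optimal. The lower bound uses scales separated by powers of $B$ and concerns total variation, so it is compatible with the gains observed in weaker metrics. Estimation error is treated only for Euler, where the Jacobian error carries a factor $\sqrt d$.

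# Appendix

Appendix A proves the three theorems. Appendix B proves Proposition 3.3. Appendix C contains two auxiliary lemmas.

## A Proofs of main results

The density-ratio recursion and the Jensen step below follow Liang et al. (2025) and Roy et al. (2026). Chen et al. (2026) use analytic continuation to control the velocity for the independent coupling.

### A.1 Proof of Theorem 4.5

**Conventions.** Write $X=X_1$, and let $\rho_a$ be the density of $Y_a$. Fix a step starting at $a$, and put
$$b=b(a)=\max\{a,1/R\},\qquad \Delta=\theta b,\qquad a'=a+\Delta.$$
Thus $\theta\le h$ and $b\le1/\delta$. Comparing with $\int_0^Ada/b(a)\in[1,L]$ gives
$$1\le\sum_i\theta_i\le2L,\qquad\text{and hence}\qquad hN\ge1.\tag{6}$$

Given $Y_a=y$, the vectors $Z=y-aX$, $G=(Z-M)/\gamma$ and $g=-G/\gamma$ are functions of $\omega=(M,X)$. The posterior $\pi$ of $\omega$ is its prior reweighted by $e^{-|G|^2/2}$. We write $\langle\cdot\rangle$ for the average over one or several independent draws from $\pi$, called replicas. Put $m=m_a(y)$ and $\xi=b(X-m)$.

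The dot product is extended bilinearly to $\mathbb C^d$. Since $X$ is bounded, $\rho_a(y)$ and $\rho_a(y)m_a(y)$ are entire functions of $(a,y)$.

We may assume that $hK/\gamma$ is smaller than a suitable constant, since the theorem is otherwise trivial.

**Step 1: TV recursion.** By data processing and the triangle inequality, the final error is at most the sum of the one-step errors $\mathsf{TV}(\Phi(Y_a),Y_{a'})$. Define
$$r(y)=\det\nabla\Phi(y)\,\frac{\rho_{a'}(\Phi(y))}{\rho_a(y)}.$$
Suppose that $\Phi$ is injective and $r>0$ on a Borel set $\mathcal G$. A change of variables gives, for every $f\ge0$,
$$\mathbb Ef(Y_{a'})\ge\mathbb E\big[f(\Phi(Y_a))\,r(Y_a);\mathcal G\big].\tag{7}$$
Taking indicators for $f$ yields
$$\mathsf{TV}(\Phi(Y_a),Y_{a'})\le\mathbb P(Y_a\notin\mathcal G)+\mathbb E[(1-r(Y_a))_+;\mathcal G].\tag{8}$$

**Step 2: The typical set.** Fix a minimal $(\delta/\sqrt d)$-net of $\mathcal X$. Let $\mathcal U$ consist of the coordinate vectors and the normalized differences of net points, so that $|\mathcal U|\le e^{2K}$. Define
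$$\lambda=1\vee K^{-1/2}\max_{u\in\mathcal U}\big(|u\cdot Z|\vee|u\cdot G|\big).$$
Unconditionally, both $Z$ and $G$ are standard Gaussian. Hence $\mathbb Ee^{K\lambda^2/4}\le e^{4K}$, and the set
$$\mathcal G=\big\{y:\langle e^{K\lambda^2/4}\rangle\le e^{(q+5)K}\big\}$$
satisfies $\mathbb P(Y_a\notin\mathcal G)\le N^{-q-1}$. Since $K\ge1$, Jensen's inequality gives $\mathbb Ee^{\lambda^2/4}\lesssim1$, and $\langle e^{\lambda^2/4}\rangle\lesssim1$ on $\mathcal G$.

Every $w\in b(\mathcal X-\mathcal X)$ is within $2/\sqrt d$ of a multiple of a vector in $\mathcal U$. Also $|Z|,|G|\le\sqrt{dK}\lambda$. Therefore
$$|w\cdot Z|\vee|w\cdot G|\le\sqrt K\,\lambda\,(|w|+4).\tag{9}$$

**Step 3: Localization in an adapted norm.** Let $E$ be the complex span of $\mathcal X-\mathcal X$. Let $\|\cdot\|$ be the norm on $E$ whose unit ball is the closed absolutely convex hull of
$$\big\{w/(1+|w|/\sqrt K):\ w\in b(\mathcal X-\mathcal X)\big\}.$$
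For such $w$ and all $u\in E$, the definition and (9) give
$$\|w\|\le1+|w|/\sqrt K,\qquad|u|\le\sqrt K\|u\|,\qquad|u\cdot G|\le4K\lambda\|u\|.\tag{10}$$

Consider two replicas, and put $w=b(X-X')$. If $b=1/R$, then $|w|\le2$. Otherwise $w=Z'-Z$, and (9) gives $|w|^2\le\sqrt K(\lambda+\lambda')(|w|+4)$. In both cases,
$$\|b(X-X')\|\lesssim\lambda+\lambda',\qquad\text{and so}\qquad\|\xi\|\lesssim\lambda\ \text{ on }\mathcal G.\tag{11}$$
This argument uses only the marginal law of the source.

**Step 4: Complex shifts.** Fix $y\in\mathcal G$. Let $\vartheta\in\mathbb C$ and $u\in E$ satisfy $|\vartheta|,\|u\|\le\theta_0:=c\gamma/K$. Move from $(a,y)$ to $(a+\vartheta b,\ y+\vartheta bm+u)$. This replaces $G$ by $\tilde G=G+(u-\vartheta\xi)/\gamma$. It multiplies the likelihood by $e^{-\Psi}$, where
$$\Psi=\frac{G\cdot(u-\vartheta\xi)}{\gamma}+\frac{(u-\vartheta\xi)\cdot(u-\vartheta\xi)}{2\gamma^2}.\tag{12}$$
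By (10) and (11), $|\Psi|\le Cc\lambda^2$. For small $c$, the density ratio $\langle e^{-\Psi}\rangle$ is therefore within $1/2$ of $1$. Moreover, the complex measure $\tilde\pi=e^{-\Psi}\pi/\langle e^{-\Psi}\rangle$ satisfies $\int\lambda^2\,d|\tilde\pi|\lesssim1$. It follows that
$$\chi(\vartheta,u):=b\,m_{a+\vartheta b}(y+\vartheta bm+u)-bm=\int\xi\,d\tilde\pi$$
is holomorphic, with $\|\chi\|\lesssim1$.

At the shifted point, the scaled Jacobian $J=b\nabla m$ is
$$J=-\gamma^{-1}\int(\xi-\chi)\,\tilde G^{\top}d\tilde\pi.$$
For two latent values $\omega,\omega'$, possibly with different shifts, (10) and (11) give
$$|(\xi(\omega)-\chi)\cdot\tilde G(\omega')|\lesssim K\lambda(\omega)\lambda(\omega').$$
The trace of a product of such Jacobians is an integral of a cyclic product of these inner products. Hence
$$|\operatorname{Tr}(J_1\cdots J_n)|\le(CK/\gamma)^n\qquad(n\ge1).\tag{13}$$

**Step 5: The density ratio of one step.** Apply (2) to $y+u$ with a complex step $\theta b$. The stages are $y_j=y+c_j\theta bm+u_j$, where
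$$u_j=u+\theta\sum_{l<j}\alpha_{jl}\,\chi(c_l\theta,u_l).$$
Let $\theta_1$ be a small constant multiple of $\theta_0$. For $|\theta|,\|u\|\le\theta_1$, all stages and the endpoint stay in the domain of Step 4. Thus
$$\Phi(y+u)=y+\theta bm+u+\theta\bar\chi(\theta,u),\qquad\|\bar\chi\|\lesssim1,\tag{14}$$
with $\bar\chi$ holomorphic.

The matrix $P=\nabla\Phi(y)-I$ is a fixed polynomial, without constant term, in the stage matrices $\theta J_j$. By (13),
$$|\operatorname{Tr}P^n|\le(C|\theta|K/\gamma)^n\le2^{-n}\qquad(n\ge1).$$
So $P$ has spectral radius at most $1/2$, and the series for $\log\det(I+P)$ gives $|\det\nabla\Phi|\le2$. Consequently, $r(y)$ is holomorphic in $\theta$ and bounded by $3$ for $|\theta|\le\theta_1$.

For the exact flow, the continuity equation gives $r\equiv1$. The Taylor coefficients in $\theta$ of $\Phi$ and of the exact flow agree through order $q$ at every starting point. The same then holds for their spatial derivatives. Hence $r-1$ vanishes to order $q+1$ at $\theta=0$, and the Schwarz lemma gives
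$$|r(y)-1|\le4(|\theta|/\theta_1)^{q+1}\qquad(y\in\mathcal G).\tag{15}$$
In particular, $r\ge1/2$ on $\mathcal G$ for $0\le\theta\le h$.

**Step 6: Injectivity on $\mathcal G$.** Let $0\le\theta\le h$, and suppose $\Phi(y)=\Phi(y')$ with $y,y'\in\mathcal G$. Choose latent values $\omega$ at $y$ and $\omega'$ at $y'$ with $\lambda,\lambda'\lesssim1$. By (14),
$$\Phi(y)=a'X+Z+\theta(\bar\chi-\xi),$$
and likewise for $y'$. Hence $|a'(X-X')+Z-Z'|\lesssim\sqrt K$.

Put $w=b(X-X')$. If $b=a$, taking the inner product with $w$ and using (9) gives $|w|^2\lesssim\sqrt K(|w|+4)$. If $b=1/R$, then $|w|\le2$. In either case $\|w\|\lesssim1$, and (11) gives $\|b(m_a(y)-m_a(y'))\|\lesssim1$.

Applying (14) at both points now shows that $u=y'-y$ lies in $E$, with $\|u\|\le C\theta<\theta_1$. Applying (14) at $y$ gives
$$u=-\theta\big(\bar\chi(\theta,u)-\bar\chi(\theta,0)\big).$$
By the Schwarz lemma, the right side has norm at most $C\theta\|u\|/\theta_1\le\|u\|/2$. Therefore $u=0$.

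Finally, sum (8) over the steps and use (15) and (6). The total error is at most
$$N^{-q}+C(K/\gamma)^{q+1}\sum_i\theta_i^{q+1}\lesssim Lh^q(K/\gamma)^{q+1}.\qquad∎$$

### A.2 Proof of Theorem 4.4

Theorem 4.5 with $q=1$ gives a bound quadratic in $K$. We use Proposition 3.3 to remove one factor. We may assume that $hK/\gamma^2$ is small, and we first take $\widehat v=v$.

**Step 7: The one-step error.** On $\mathcal G$, (10) and (11) give
$$b^2\operatorname{Tr}\Sigma\lesssim K,\qquad b^2\operatorname{Tr}(\Sigma\Gamma)\le\langle(\xi\cdot g')^2\rangle\lesssim K^2/\gamma^2.$$
Lemma C.1 therefore applies, and
$$\det(I+\Delta\nabla m)\ge\exp(\Delta\operatorname{div}m-\Delta^2\mathcal Q_a).$$
Taking $u=0$ and $\vartheta=\theta$ in (12), we have
$$\langle\Psi\rangle=\Delta\operatorname{div}m+\Delta^2\operatorname{Tr}\Sigma/(2\gamma^2).$$
By Jensen's inequality, $\langle e^{-\Psi}\rangle\ge e^{-\langle\Psi\rangle}$. The first-order terms cancel, leaving
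$$-\log r\lesssim\theta^2\big(b^2\mathcal Q_a+K/\gamma^2\big)\qquad\text{on }\mathcal G.\tag{16}$$

**Step 8: Comparing nearby times.** For four replicas, put
$$\Xi=(\xi_1-\xi_2)\cdot(g_3-g_4)+(\xi_3-\xi_4)\cdot(g_1-g_2).$$
Expanding the square gives $\langle\Xi^2\rangle=16b^2\mathcal Q_a$. On $\mathcal G$ we have $\Xi^2\lesssim(K/\gamma)^2\sum_j\lambda_j^4$.

By the definition of $\mathcal G$, there is a constant $C_1$ such that $\langle\lambda^4\mathbf 1\{\lambda>C_1\}\rangle\lesssim e^{-K}$. Quadruples with some $\lambda_j>C_1$ thus contribute $O(K/\gamma^2)$ to $\langle\Xi^2\rangle$.

Now take a partial Euler step $\Phi_\vartheta$ of length $\vartheta b$, where $0\le\vartheta\le\theta$. By Step 4, $\tilde\pi\gtrsim\pi$ on $\{\lambda\le C_1\}$. The vector $g$ becomes $g+\vartheta\xi/\gamma^2$. On the remaining quadruples, $\Xi$ therefore changes by $O(hK/\gamma^2)=O(1)$. It follows that
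$$b^2\mathcal Q_a(y)\lesssim b^2\mathcal Q_{a+\vartheta b}(\Phi_\vartheta(y))+K/\gamma^2\qquad(y\in\mathcal G).$$
Write $\bar{\mathcal Q}(a)=\mathbb E\mathcal Q_a(Y_a)$. Using (7), $r\ge1/2$ and $\mathcal Q\ge0$, we obtain
$$b^2\,\mathbb E[\mathcal Q_a(Y_a);\mathcal G]\lesssim b^2\bar{\mathcal Q}(\tilde a)+K/\gamma^2\qquad\text{for all }\tilde a\in[a,a'].\tag{17}$$

**Step 9: Summation.** Average (17) over each step, and combine it with (8), (16) and (6). The total error is at most a constant times
$$h\int_0^Ab(a)\bar{\mathcal Q}(a)\,da+\frac{hKL}{\gamma^2}.$$
The two-replica bound in (11) holds for every $y$. Together with (10), it gives
$$b^2\,\mathbb E\operatorname{Tr}\Sigma\lesssim K,\qquad b|\psi|=|\mathbb E\,b(X-X')\cdot g|\lesssim K/\gamma.$$
Since $0\le b'(a)\le1$, Proposition 3.3 and integration by parts yield
$$2\int_0^Ab\bar{\mathcal Q}=\gamma^{-2}\int_0^Ab\,\mathbb E\operatorname{Tr}\Sigma-[b\psi]_0^A+\int_0^Ab'\psi\lesssim\frac{KL}{\gamma^2}.$$
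This proves the theorem for the exact velocity.

**Step 10: Estimation error.** In the odds coordinate, the learned step is $\Phi+e$, where
$$e(y)=\Delta_i(1-t_i)\,(\widehat v_{t_i}-v_{t_i})((1-t_i)y).$$
Since $\Delta_i(1-t_i)\le h$, the $L^2(\rho_a)$ norms of $|e|$ and $\|\nabla e\|_F$ are at most $h\varepsilon_i^{\rm v}$ and $h\varepsilon_i^{\rm J}$.

On $\mathcal G$ we have $\operatorname{Tr}\Gamma\lesssim dK/\gamma^2$. Lemma C.1 then gives $\|(I+\Delta\nabla m)^{-1}-I\|_F\lesssim\sqrt d$. Hence $F=(I+\Delta\nabla m)^{-1}\nabla e$ satisfies
$$\|F\|_F+|\operatorname{Tr}F-\operatorname{div}e|\lesssim\sqrt d\,\|\nabla e\|_F.$$

Remove from $\mathcal G$ the set where $\|F\|_F>1/2$. Its probability is $O(h\sqrt d\,\varepsilon_i^{\rm J})$. On the rest, apply Lemma C.1(a) to $F$, and repeat Step 7 with $u=e$ in (12), an identity valid for all $u\in\mathbb R^d$. The bound (16) acquires the extra terms
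$$|\operatorname{div}e+e\cdot\langle g\rangle|+C\sqrt d\,\|\nabla e\|_F+|e|^2/(2\gamma^2).$$
When bounding $(1-r)_+\le1$, we may replace the last term by $|e|/\gamma$.

For the first term, use the Gaussian divergence inequality (Nualart, 2006, §1.3):
$$\mathbb E\big(\operatorname{div}f(G)-G\cdot f(G)\big)^2\le\mathbb E|f(G)|^2+\mathbb E\|\nabla f(G)\|_F^2.$$
Apply it conditionally on $\omega$ to $f(G)=e(M+aX+\gamma G)/\gamma$, and then condition on $Y_a$. The first term has mean at most $h(\varepsilon_i^{\rm v}/\gamma+\varepsilon_i^{\rm J})$. The learned step is injective by assumption, so (8) completes the proof. ∎

### A.3 Proof of Theorem 4.6

Let $\varphi$ and $\mathsf F$ be the standard normal density and distribution function. From now on put $w=\log B/\sqrt B$. We call a quantity *negligible* if it is smaller than every fixed power of $1/B$ for large $B$. Note that $3\le A\le B$.

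By exchangeability, the minibatch OT coupling has density
$$W(z,x)=B\,\mathbb P(\sigma(1)=1\mid z^1=z,\ x^1=x)$$
with respect to $\mathcal N(0,I_2)\otimes p_1$.

We first show that the matching is nearly lexicographic. This is a finite-sample version of the passage from Brenier's map to Knothe's (Carlier et al., 2010).

**Step 1: The density of the coupling.** Let $n\sim\operatorname{Bin}(B-1,1/2)$, and define
$$W_0(z_2,U)=B\,\mathbb P\big(\operatorname{Bin}(n,\mathsf F(z_2))=\operatorname{Bin}(n,U)\big),$$
where the two binomials are independent given $n$. For $x=(s(D+\tau),HU)$ and $|z_2|\le HB^2$, we claim that
$$W(z,x)\ \text{is negligible}\qquad\text{if }sz_1\le-w,\tag{18}$$
$$|W(z,x)-W_0(z_2,U)|\lesssim B^{-17}\qquad\text{if }w\le sz_1\le3B.\tag{19}$$

By reflection, assume $z_1\ge w$. Except with negligible probability, the other noises lie in $[-B,B]^2$ and
$$\#\{j\ge2:z^j_1\ge w/2\}<\#\{j\ge2:s^j=1\}.\tag{20}$$
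Indeed, Hoeffding's inequality bounds the failure probability of (20) by $e^{-cBw^2}$.

Any two optimally matched pairs satisfy $(z'-z'')\cdot(x'-x'')\ge0$. If $s'=1$ and $s''=-1$, this implies
$$z'_1-z''_1\ge-H^2B^2/D=-B^{-24}.\tag{21}$$
If $z$ were matched to a point of sign $-1$, every noise matched to a positive point would have first coordinate at least $w/2$. This contradicts (20) and proves (18).

For (19), consider the three lists $(z_1^j)$, $(z_2^j)$ and $(U^j)$. With probability $1-O(B^{-18})$, all gaps within each list are at least $B^{-20}$. On this event, (21) assigns the noises with the largest first coordinates to the positive points.

For two pairs of equal sign, the first coordinate contributes at most $4B$ to $(z'-z'')\cdot(x'-x'')$ in absolute value. The second contributes at least $HB^{-40}=B^2$. Thus, within each sign, the matching sorts $z_2$ by $U$.

Now consider this lexicographic matching on all batches. By (20), $z$ belongs to its positive group except with negligible probability. That group has $n$ other members. They are selected without reference to the second noise coordinates or to the $U^j$. Finally, $z$ is matched to $x$ exactly when their ranks in the group agree. Multiplying the probabilities by $B$ proves (19).

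**Step 2: The velocity.** Define
$$f(a,u)=\frac{\mathbf 1\{u>a\}}{1+e^{-au+a^2/2}}.$$
We call the line $u=a$ the *edge*. Write $y=(aD+u,y_2)$, and let $\tilde m_a(y)$ be the first coordinate of $m_a(y)$ minus $D$. For $0\le a\le B$ and $|y_2|<HB^2/2$, we claim that
$$-B^{-10}\le\tilde m_a(y)\le1\qquad\text{if }w<u<3B,\tag{22}$$
$$|\tilde m_a(y)-f(a,u)|\le B^{-10}\qquad\text{if }w<u<3\text{ and }|u-a|>w.\tag{23}$$
Since $m_a$ is continuous by Lemma 3.2, it suffices to prove these for almost every $y$.

Let $\nu$ be the law on $[0,1]$ with density proportional to $\varphi(y_2-aHU)$. The posterior probability of $(s,\tau)$ is proportional to
$$\varphi\big(y_1-as(D+\tau)\big)\int W(y-ax,x)\,d\nu(U).\tag{24}$$

If $|\mathsf F(z_2)-U|\le1/(2B^2)$, then $W_0(z_2,U)\ge1/2$. This is because two independent copies of one binomial agree with probability at least $1/B$, while the two binomial laws differ by at most $1/(2B)$ in total variation. Lemma C.2 therefore gives
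$$\bar W:=\int W_0(y_2-aHU,U)\,d\nu(U)\gtrsim B^{-4}.$$

We now apply (18) and (19) to the weights in (24).

- The weight of $(1,0)$ is $\varphi(u)\bar W(1+O(B^{-13}))$.
- The weights with $s=-1$ are negligible relative to it, since their first noise coordinate is at least $u$.
- If $u>a+w$, the weight of $(1,1)$ is $\varphi(u-a)\bar W(1+O(B^{-13}))$.
- If $u<a-w$ and $u<3$, the weight of $(1,1)$ is negligible relative to that of $(1,0)$.

A negligible probability remains negligible after multiplication by $D$. This proves (22) and (23).

For a Borel set $S\subset(w,1]$, put $S^*=\{y:|y_1|-AD\in S\}$. The weights at $a=0$ show that $\{\tau=0,\ sZ_1\in S\}$ has probability $\int_S\varphi+o(1)$, where $Z=X_0$. Every other way of having $Y_A\in S^*$ requires $sZ_1\le-2$, which has negligible probability by (18). Thus, uniformly in $S$,
$$\mathbb P(Y_A\in S^*)=\int_S\varphi+o(1).\tag{25}$$

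By symmetry, we need only follow seeds with $z_1>0$. We discard seeds outside $[-B,B]^2$. The second coordinate of the velocity is bounded by $H$, so all remaining stages satisfy $|y_2|<HB^2/2$. We compare the sampler with the *model scheme*, which applies the same method to $du/da=f(a,u)$ from $u_0=z_1$.

**Step 3: Proof of part (a).** The function $f(a,\cdot)$ is nondecreasing, so model Euler steps do not decrease distances. The seeds for which $|u_i-a_i|\le2w$ at some step therefore have Lebesgue measure at most $4Nw$. Discard them.

While the model iterate is at most $2$, (23) shows inductively that its distance $e_i$ from the true iterate satisfies
$$e_{i+1}\le\big(1+\tfrac12\Delta_i\mathbf 1\{a_i<2\}\big)e_i+\Delta_iB^{-10}.$$
The product of the factors is $O(B)$, so $e_i=O(B^{-8})$. If the model iterate ever exceeds $2$, then (22) keeps the true iterate above $1$ from that time on.

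Otherwise, since $A\ge3$, there is a first $i$ with $u_{i+1}\le a_{i+1}$. We have $u_i>a_i$, and hence $f(a_i,u_i)\ge1/2$. Thus
$$u_{i+1}\in[a_i+\Delta_i/2,\ a_{i+1}],$$
and the model iterate never moves again. In both cases, the true output avoids
$$S=(w,1]\cap\bigcup_i\big(a_i+w,\ a_i+\Delta_i/2-w\big).$$

The function $\varphi\mathbf 1_{[0,1]}$ is nonincreasing on $[0,\infty)$. The left halves of the grid intervals therefore carry at least half of its mass. By (25),
$$\mathsf{TV}\ge\tfrac12\int_0^1\varphi-CNw-o(1).$$
The first term exceeds $0.17$, so the error is at least $1/8$ when $Nw$ is small.

**Step 4: Proof of part (b).** Fix a small constant $\eta>0$ depending on the method. Then take $h_0$ small, and finally take $Nw$ small. By (6), we may assume $h\eta\ge4w$. Consider seeds $z_1\in[\eta,2\eta]$.

The weights are nonnegative, so the model iterates $u_i$ are nondecreasing. Each stage is within $C\Delta_i$ of $u_i$. In steps with $a_i\le5\eta$, all stages lie in $[\eta/2,8\eta]$, and $f\le3/5$ there. The gap $u_i-a_i$ thus decreases by an amount between $2\Delta_i/5$ and $\Delta_i$. It is nonpositive by the first grid point beyond $5\eta$. Once it is nonpositive, all later stage velocities vanish.

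Call a step *critical* if $|u_i-a_i|\le(C+2)\Delta_i$. At a critical step, $a_i\asymp\eta$ and $\Delta_i\asymp h\eta$. The critical steps therefore lie in one block of $O(1)$ consecutive steps. Before this block, every stage is more than $2w$ above the edge. After it, every stage is more than $2w$ below the edge.

The *itinerary* of a seed is the list of values taken by the indicator in $f$ at all stages. There are $O(N)$ itineraries, and each determines the critical block to within $O(1)$ steps.

Fix an itinerary, and replace the indicators by their prescribed values. The smooth factor of $f$ has $u$-derivative at most $a/4$, and it is used only when $a\le6\eta$. Hence every stage and the final position are increasing functions of $z_1$, with derivatives in $[0.9,1.1]$.

Call a seed *good* if all its model stages are more than $2w$ from the edge. The last two paragraphs have three consequences.

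- The seeds that are not good have total length $O(Nw)$.
- The good seeds with a given itinerary form an interval.
- The model outputs of the good seeds form $O(N)$ intervals of total length at most $1.1\eta$.

For good seeds, (23) and induction over the stages show that the true scheme stays within $B^{-8}$ of the model. Let $S$ be the $B^{-8}$-neighborhood of their model outputs. The sampler assigns $S^*$ probability at least
$$2\varphi(2\eta)(\eta-CNw)-o(1).$$
By (25), its true probability is at most $1.1\,\varphi(0)\eta+o(1)$. The difference is at least $\eta/4$ when $\eta$ and $Nw/\eta$ are small and $B$ is large. ∎

## B Proof of Proposition 3.3

Nonnegativity follows from $\langle\Xi^2\rangle=16b^2\mathcal Q_a$, which holds at every $y$.

Let $S_a=\nabla\log\rho_a=\langle g\rangle$, so that $\nabla S_a=\Gamma-\gamma^{-2}I$. For a vector field $f$, write $\mathcal Df=\operatorname{div}f+f\cdot S_a$. The continuity equation reads $\partial_a\log\rho_a=-\mathcal Dm_a$. Integration by parts gives $\mathbb E\,\mathcal Df(Y_a)=0$.

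All expressions below are posterior averages of polynomials in $X$ and $G$. Their moments are bounded uniformly in $a$, which justifies the integrations by parts and the differentiation in $a$.

Since $\mathbb E\,\mathcal Dm=0$, we have $\psi(a)=-\mathbb E[X\cdot S_a(X_0+aX)]$. Differentiating gives
$$\psi'=-\mathbb E[X^\top\nabla S_a\,X]+\mathbb E[m\cdot\nabla\mathcal Dm].$$
The product rule gives
$$m\cdot\nabla\mathcal Dm=\mathcal D((\nabla m)m)-\operatorname{Tr}((\nabla m)^2)+m^\top\nabla S_a\,m.$$
The first term has mean zero. Therefore
$$\psi'=-\mathbb E\operatorname{Tr}(\Sigma\nabla S_a)-\mathbb E\operatorname{Tr}((\nabla m)^2),$$
which is (3). ∎

## C Auxiliary results

**Lemma C.1.** *(a) Let $F$ be a real square matrix with $\|F\|_F\le1/2$ and symmetric part $F_s$. Then $\det(I+F)\ge\exp(\operatorname{Tr}F-\|F_s\|_F^2)$.*

*(b) Let $\begin{pmatrix}\Sigma&J\\J^\top&\Gamma\end{pmatrix}\succeq0$, and let $\Delta\ge0$ satisfy $\Delta^2\operatorname{Tr}(\Sigma\Gamma)\le1/4$. Then*
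$$\det(I+\Delta J)\ge\exp\Big(\Delta\operatorname{Tr}J-\tfrac{\Delta^2}{2}\operatorname{Tr}(\Sigma\Gamma+J^2)\Big),$$
$$\|(I+\Delta J)^{-1}-I\|_F\le2\Delta\sqrt{\operatorname{Tr}\Sigma\,\operatorname{Tr}\Gamma}.$$

*Proof.* (a) Write $I+F=(I+F_s)^{1/2}(I+T)(I+F_s)^{1/2}$ with $T$ skew-symmetric. Since $\det(I+T)\ge1$, we get the Ostrowski–Taussky inequality $\det(I+F)\ge\det(I+F_s)$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

(b) Factor the block matrix so that $\Sigma=PP^\top$, $\Gamma=QQ^\top$ and $J=PQ^\top$. Put $F=\Delta Q^\top P$. Then
$$\|F\|_F^2=\Delta^2\operatorname{Tr}(\Sigma\Gamma),\qquad\operatorname{Tr}F=\Delta\operatorname{Tr}J,\qquad\|F_s\|_F^2=\tfrac{\Delta^2}{2}\operatorname{Tr}(\Sigma\Gamma+J^2).$$
The first claim follows from (a) and $\det(I+\Delta J)=\det(I+F)$. The second follows from $(I+\Delta J)^{-1}-I=-\Delta P(I+F)^{-1}Q^\top$. ∎

**Lemma C.2.** *Let $y\in\mathbb R$, $\beta\ge0$ and $0<\iota\le1/4$. Let $\nu$ have density proportional to $\varphi(y-\beta u)$ on $[0,1]$. Then*
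$$\nu\{u:|\mathsf F(y-\beta u)-u|\le\iota\}\gtrsim\iota^2.$$

*Proof.* Put $F(u)=\mathsf F(y-\beta u)$. If $F(0)\le\iota$, the density is nonincreasing and the set contains $[0,\iota]$. Its mass is then at least $\iota$. The case $F(1)\ge1-\iota$ is symmetric.

Otherwise, $u-F(u)$ increases from below $-\iota$ to above $\iota$. By symmetry, assume that its zero is at most $1/2$. Consider the interval on which $-\iota\le u-F(u)\le-\iota/2$. There $F\in[\iota/2,3/4]$, so $\varphi(y-\beta u)\gtrsim\iota$.

The normalizing constant of $\nu$ is at most $\min\{1,1/\beta\}$. On this interval, its density is therefore at least
$$\max\{\varphi(y-\beta u),-F'(u)\}\gtrsim\iota\,(1-F'(u)).$$
The integral of $1-F'$ over the interval is $\iota/2$, which proves the claim. ∎
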